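\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The optimal intrinsic Cram\'er-Rao bound\\ on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
In 2015, Bonnabel and Barrau obtained a Cram\'er-Rao bound on Lie groups by discarding the higher moments of the estimation error. An exact inequality is now known, but its right-hand side depends on the estimator, and it can fail when the error reaches the cut locus. We give a bound that depends on the model alone and is attained: it characterizes the covariance matrices of locally unbiased estimators with errors in a given ball. For $N$ samples from a smooth model, we prove that it holds for \emph{every} unbiased estimator, up to a term smaller than any power of $1/N$. This covers all compact connected groups and $SE(d)$, and requires no concentration of the error. The bound has a closed form with remainder $O(N^{-5})$. On $SO(3)$, when only the Fisher information is known and the error stays off the cut locus, the best bound on the mean squared error is given by the formula of Bonnabel and Barrau with $1/\pi^2$ in place of $1/12$.
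\end{abstract}

\section{Introduction}

For a parameter in $\RR^n$, the inverse $J^{-1}$ of the Fisher information has three properties that make it a benchmark. It is computed from the model alone, it bounds the covariance of every unbiased estimator in a regular model, and it is attained by a locally unbiased estimator. Versions for parameters in a manifold were developed by Hendriks \cite{hendriks}, Oller and Corcuera \cite{oller}, Smith \cite{smith} and Boumal \cite{boumal}. For a parameter $g$ in a Lie group, Bonnabel and Barrau \cite{bb} studied the error $x=\log(g\hat g^{-1})$ of an unbiased estimator and its covariance $P$. They obtained
\begin{equation}\label{eq:bb}
P\succeq \Big(I+\frac1{12}P.H\Big)J^{-1}\Big(I+\frac1{12}P.H\Big)^T,\qquad P.H=\sum_{i,j}P^{ij}\,\ad_{e_i}\ad_{e_j},
\end{equation}
assuming that the error is concentrated and dropping terms of order $\EE|x|^3$. The strongest version that we know of keeps the whole Baker-Campbell-Hausdorff series:
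\begin{equation}\label{eq:kc}
P\succeq \EE[\Psi(x)]\,J^{-1}\,\EE[\Psi(x)]^T,\qquad \Psi(x)=\frac{\ad_x}{2}\coth\frac{\ad_x}{2}.
\end{equation}
See Khan and Chirikjian \cite[Theorem 1]{khan}, and \cite{solo,labsir} for closely related work. Covariance expansions for particular classes of estimators, as in \cite{amir}, address a different question.

Inequality \eqref{eq:kc} does not restore the three properties. Its right-hand side involves the whole law of the error. It does not say which covariances can be reached. Its proof differentiates the logarithm under the integral sign, which may be illegitimate when the error reaches the cut locus. This last difficulty is already present in Wahba's problem \cite{wahba} with Gaussian noise, where the error of the maximum likelihood attitude has full support in $SO(3)$.

In this paper we compute the exact minimum risk of locally unbiased estimators with errors in a ball (Theorem~\ref{th:exact}). Our central result is that no unbiased estimator goes noticeably below this minimum, however its error is spread over the group (Theorem~\ref{th:global}). We then give a closed form that is correct through order $N^{-4}$, whereas \eqref{eq:bb} is correct through order $N^{-2}$ (Theorem~\ref{th:closed}). Finally, we find the best bound on $SO(3)$ in terms of $J$ alone (Theorem~\ref{th:so3}). Two of our tools are classical in the Euclidean case: duality for unbiasedness constraints goes back to Barankin \cite{barankin}, and the use of nearby parameter values instead of derivatives to Barankin and to Chapman and Robbins \cite{chapman}.

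\section{The optimal Cram\'er-Rao bound on Lie groups}

Throughout this section the true parameter $g$ is fixed, and $\EE$ is the expectation under $p(X|g)$. Estimators may be randomized.

\subsection{Preliminaries}

Let $G$ be a Lie group with Lie algebra $\mathfrak g\approx\RR^n$. We write $e^x=\exp(x)$, $\langle A,B\rangle=\tr(A^TB)$, and $|\cdot|$ for the Euclidean and Frobenius norms. Let $\Omega\subset\mathfrak g$ be an open set that $\exp$ maps diffeomorphically onto its image, and that contains the ball
\[
D=\{x:|x|\le r\},\qquad r>0.
\]
To measure errors of any size, we let $\log:G\to\mathfrak g$ be a Borel map such that
\begin{description}
\item[(L1)] $\log e^x=x$ for $x\in\Omega$, and $|\log y|>r$ for $y\notin\exp D$;
\item[(L2)] $|\log(e^\xi y)|\le C_0(1+|\log y|)$ for all $y\in G$ and $|\xi|\le r$.
\end{description}
On a compact connected group we can take a shortest logarithm for a bi-invariant metric, since it is bounded. On $SE(d)$ we can take the usual logarithm, with rotation angles in $[-\pi,\pi]$. Indeed, its translation part is the translation $t$ of $y$ multiplied by a matrix with singular values in $[1,\pi/2]$, so $1+|\log y|$ is comparable to $1+|t|$. On an arbitrary group, both conditions hold if $\Omega$ is bounded and $\log$ takes a fixed value outside $D$ on the complement of $\exp\Omega$.

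We assume that for small $\xi$ the law $p(\cdot|e^\xi g)$ has a density $\rho_\xi$ with respect to $p(\cdot|g)$, and that $\rho_\xi=1+\xi^Ts+o(|\xi|)$ in $L^1$. The score $s$ is then centered. We assume that $J=\EE[ss^T]$ is finite and invertible. The error, the second moment and the bias of an estimator $\hat g$ are
\[
x=\log(g\hat g^{-1}),\qquad P=\EE[xx^T],\qquad b(\xi)=\EE\big[\rho_\xi\log(e^\xi g\hat g^{-1})\big].
\]
For $x\in\Omega$, the derivative of $\xi\mapsto\log(e^\xi e^x)$ at $0$ is $\ad_x/(e^{\ad_x}-1)=\Psi(x)-\frac12\ad_x$. The map $\Psi$ is smooth on $\Omega$, and $\Psi(x)=\Psi_6(x)+O(|x|^8)$ on $D$, where
\[
\Psi_6(x)=I+\frac1{12}\ad_x^2-\frac1{720}\ad_x^4+\frac1{30240}\ad_x^6 .
\]
If $x\in D$ almost surely, the compactness of $D$ justifies differentiating the bias, and
\begin{equation}\label{eq:bias}
b(0)=\EE x,\qquad b'(0)=\EE[xs^T+\Psi(x)]-\tfrac12\ad_{\EE x}.
\end{equation}
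Let $\mathcal U$ be the class of \emph{locally unbiased} estimators with errors in $D$, that is,
\begin{equation}\label{eq:lu}
x\in D\ \text{a.s.},\qquad \EE x=0,\qquad \EE[xs^T+\Psi(x)]=0 .
\end{equation}

Two of our theorems use a smoothness condition, which bears on the model only. It involves an integer $k\ge3$, a constant $M$ and a noise level $\eps\in(0,1]$.
\begin{description}
\item[(R)] We have $J^{-1}\preceq M\eps I$. On the ball $|\xi|\le\sqrt\eps$, the map $\xi\mapsto\rho_\xi$ is $C^k$ with values in $L^k$, and $\|\partial^\alpha\rho_\xi\|_{L^k}\le M\eps^{-|\alpha|/2}$ for $|\alpha|\le k$.
\end{description}
The bounds on the derivatives hold as soon as $u\mapsto\ln\rho_{\sqrt\eps u}$ and its first $k+1$ derivatives are dominated, on $|u|\le1$, by a variable $V$ such that $\EE e^{tV}$ stays bounded for each $t$ as $\eps\to0$.

For example, take $N$ independent samples from a model with invertible information. Suppose that the first $k+1$ derivatives of the log-likelihood of one sample are dominated near $g$ by a variable $U(X)$ with some finite exponential moment. By Taylor's formula we can take $V$ proportional to $|s|/\sqrt N+N^{-1}\sum_iU(X_i)$. Hence (R) holds for large $N$, with $\eps=1/N$ and $M$ independent of $N$. Observations of a smooth immersion of $G$ in additive Gaussian noise satisfy this for every $k$.

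\subsection{Main results}

For a symmetric weight matrix $W$, a vector $m\in\RR^n$ and a matrix $\Lambda\in\RR^{n\times n}$, define
\begin{equation}\label{eq:B}
\boxed{
\begin{aligned}
q_W(m,\Lambda)&=\EE\min_{v\in D}\Big\{v^TWv+2m^Tv+2\big\langle\Lambda,\,vs^T+\Psi(v)\big\rangle\Big\},\\
B(W)&=\sup_{m,\Lambda}\,q_W(m,\Lambda).
\end{aligned}}
\end{equation}
This is a concave maximization in $n+n^2$ variables. The model enters only through the law of its score.

\begin{theorem}[Exact bound]\label{th:exact}
(a) For every symmetric $W$, we have $B(W)=\min_{\mathcal U}\langle W,P\rangle$, with the value $+\infty$ if $\mathcal U$ is empty. A symmetric matrix $P$ is the covariance of an estimator in $\mathcal U$ if and only if
\[
\langle W,P\rangle\ge B(W)\quad\text{for all symmetric }W.
\]
(b) If such a $P$ is invertible, there is a model on $G$ with the same law of the score at $g$, in which an estimator that is unbiased at every point of $G$ has covariance $P$ at $g$.
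\end{theorem}

In the next two theorems and their proofs, $\eta\in(0,1)$ is fixed. The constants $A$, $C$, $\eps_0$ and those in $O(\cdot)$ depend only on $G,\log,r,k,M,\eta$. In particular they do not depend on the estimator.

\begin{theorem}[Validity for all estimators]\label{th:global}
Assume (R) with $\eps\le\eps_0$, and let $\eta I\preceq W\preceq I$. Then $B(W)$ is finite, and every estimator with finite $P$ satisfies
\begin{equation}\label{eq:global}
\boxed{\ \langle W,P\rangle\ \ge\ B(W)-\sup_{|\xi|\le A\eps}|b(\xi)|-C\eps^{k/2}.\ }
\end{equation}
\end{theorem}

For an unbiased estimator the middle term vanishes. The error may reach the cut locus, and no interchange of derivative and integral is assumed.

\begin{theorem}[Closed form]\label{th:closed}
Assume (R) with $k\ge10$ and $\eps\le\eps_0$. The equations
\begin{equation}\label{eq:closed}
\boxed{\ \Phi=\EE\,\Psi_6(\Phi J^{-1}s),\qquad P_*=\Phi J^{-1}\Phi^T\ }
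\end{equation}
have a unique solution with $|\Phi-I|\le1$. For $\eta I\preceq W\preceq I$,
\[
|B(W)-\langle W,P_*\rangle|\le C\eps^5 .
\]
Hence every unbiased estimator with finite $P$ satisfies $\langle W,P\rangle\ge\langle W,P_*\rangle-C\eps^5$. In matrix form,
\begin{equation}\label{eq:matrix}
P\ \succeq\ P_*-\big(\eta\tr(P-P_*)+C\eps^5\big)I .
\end{equation}
\end{theorem}

Equation \eqref{eq:closed} is polynomial in $\Phi$, in the structure constants and in the moments of $s$ of orders $2$, $4$ and $6$. Three iterations from $\Phi=I$ give $P_*$ within $O(\eps^5)$. If the score is Gaussian, $P_*$ is a function of $J$ alone.

On compact groups, Theorem~\ref{th:global} is sharp to all orders in $\eps$, even for equivariant models.

\begin{proposition}\label{prop:sharp}
Let $G$ be compact and connected, with an $\mathrm{Ad}$-invariant norm and a shortest logarithm. There is a family of models $p(X|g)=f_\eps(gX^{-1})$, $X\in G$, that satisfies (R) for every $k$ with $M$ independent of small $\eps$, and in which $\hat g=X$ is unbiased at every point and has
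\[
\tr P\le B(I)+Ce^{-c/\eps}
\]
for some $c>0$. For this estimator, $P=P_*+O(\eps^5)$.
\end{proposition}

Our last result does not use (R) and has no remainder. On $SO(3)$, let $|x|$ be the rotation angle, so that $P.H=P-(\tr P)I$.

\begin{theorem}[Best bound in terms of $J$]\label{th:so3}
Let $G=SO(3)$ and $J\succ(2/\pi^2)I$, and work in an orthonormal eigenbasis of $J$. The equation
\begin{equation}\label{eq:so3}
\boxed{\ P_0=\Big(I+\frac1{\pi^2}P_0.H\Big)J^{-1}\Big(I+\frac1{\pi^2}P_0.H\Big)^T\ }
\end{equation}
has a unique diagonal solution with $0\preceq P_0\preceq J^{-1}$. For every $r<\pi$ and every model with information $J$, all estimators in $\mathcal U$ satisfy $\tr P\ge\tr P_0$. Moreover, $P_0$ is a limit of covariances of such estimators, which can be chosen unbiased at every point of $SO(3)$.
\end{theorem}

\subsection{Proof of the results}

\subsubsection*{Proof of Theorem~\ref{th:exact}.}
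(a) Consider the joint laws of pairs $(w,s)$ in which $w\in D$ and $s$ has the law of the score. Each of them comes from an estimator: draw $w$ from its conditional law given $s$, and report $\hat g=e^{-w}g$. These laws form a convex set, which is weakly compact by Prokhorov's theorem. The triple
\[
\big(\EE[ww^T],\ \EE w,\ \EE[ws^T+\Psi(w)]\big)
\]
is an affine function of the law. It is weakly continuous, because $w$ is bounded and $s$ has a fixed integrable law. So the set $\mathcal C$ of these triples is convex and compact.

Choosing the minimizer in \eqref{eq:B} as a measurable function of $s$ shows that
\[
q_W(m,\Lambda)=\min_{(P,a,K)\in\mathcal C}\big\{\langle W,P\rangle+2m^Ta+2\langle\Lambda,K\rangle\big\}.
\]
The expression in braces is continuous and affine in each of $(P,a,K)$ and $(m,\Lambda)$, and $\mathcal C$ is compact and convex. By the minimax theorem \cite{sion} we may exchange the minimum with the supremum over $(m,\Lambda)$. That supremum is infinite unless $a=0$ and $K=0$. Thus
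\[
B(W)=\min\{\langle W,P\rangle:(P,0,0)\in\mathcal C\},
\]
which is the first claim. The second follows because a compact convex set is the intersection of its supporting half-spaces.

(b) We use only the joint law of a pair $(x,s)$ satisfying \eqref{eq:lu}. Take this pair as the observation and put $\hat g=e^{-x}g$. The map
\[
\Theta(\xi,v)=\EE\big[(1+\tfrac12\xi^Ts)^2(1+v^Tx)\log(e^\xi e^x)\big]
\]
is smooth near $(0,0)$. At that point $\Theta=0$ and $\partial_\xi\Theta=0$ by \eqref{eq:lu}, while $\partial_v\Theta=P$ is invertible. The implicit function theorem gives a smooth $v(\xi)=O(|\xi|^2)$ with $\Theta(\xi,v(\xi))=0$. For small $\xi$, let $\rho_\xi$ be the probability density proportional to $(1+\frac12\xi^Ts)^2(1+v(\xi)^Tx)$. This defines a model near $g$, with score $s$ at $g$, in which $\hat g$ is exactly unbiased.

To extend it to $G$, take a smooth $\chi:G\to[0,1]$ that equals $1$ near $g$ and is supported where the local model is defined. At the parameter $g'$, observe the local model with probability $\chi(g')$. Otherwise observe $Y=e^{-\zeta}g'$, where $\zeta$ has a smooth even density supported in $D$, and report $Y$. The estimator is unbiased in both cases. \qed

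\medskip
The next lemma shows that a small violation of \eqref{eq:lu} can lower the risk only slightly.

\begin{lemma}\label{lem:sens}
Assume (R) with $\eps\le\eps_0$, and let $0\preceq W\preceq I$. Every random vector $w$ with values in $D$ satisfies
\begin{equation}\label{eq:sens}
B(W)\le\EE[w^TWw]+C\sqrt\eps\,|\EE w|+C\eps\,\big|\EE[ws^T+\Psi(w)]\big|.
\end{equation}
In particular $B(W)$ is finite.
\end{lemma}

\begin{proof}
By the definition of $q_W$, every such $w$ satisfies
\begin{equation}\label{eq:test}
q_W(m,\Lambda)\le\EE[w^TWw]+2m^T\EE w+2\big\langle\Lambda,\EE[ws^T+\Psi(w)]\big\rangle .
\end{equation}
It therefore suffices to show that the supremum in \eqref{eq:B} can be restricted to $\sqrt\eps|m|+|\Lambda|\le C\eps$. Condition (R) gives
\begin{equation}\label{eq:mom}
\|s\|_{L^k}\le C\eps^{-1/2},\qquad \|J^{-1}s\|_{L^k}\le C\eps^{1/2}.
\end{equation}
Given $(m,\Lambda)$, choose $a$ and $K$ of norm one with $m^Ta=|m|$ and $\langle\Lambda,K\rangle=|\Lambda|$. Put
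\[
w_0=-\sqrt\eps\,a-(I+K)J^{-1}s,\qquad w=w_0\one_{\{w_0\in D\}}.
\]
Then $\EE w_0=-\sqrt\eps\,a$ and $\EE[w_0s^T]=-I-K$. Moreover $|w-w_0|\le|w_0|^2/r$ and $|\Psi(w)-I|\le C|w|$. Since $k\ge3$, \eqref{eq:mom} yields
\[
\EE|w|^2=O(\eps),\quad \EE w=-\sqrt\eps\,a+O(\eps),\quad \EE[ws^T+\Psi(w)]=-K+O(\sqrt\eps).
\]
For small $\eps$, \eqref{eq:test} now gives $q_W(m,\Lambda)\le C\eps-\sqrt\eps|m|-|\Lambda|$. As $q_W(0,0)=0$, the claim follows. \qed
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th:global}.}
We delete the large errors, and show that the resulting bias costs less in \eqref{eq:sens} than the risk that is saved. Let $y=g\hat g^{-1}$, $x=\log y$, and
\[
w=x\one_{\{x\in D\}},\qquad \tau=\EE\big[|x|^2\one_{\{x\notin D\}}\big],\qquad b_0(\xi)=\EE\big[\rho_\xi\log(e^\xi e^w)\big].
\]
Thus $w$ and $b_0$ are the error and the bias of the estimator that reports $g$ when $x\notin D$ and $\hat g$ otherwise. Take $\eps_0$ so small that $\sqrt{\eps_0}\le r$ and $e^\xi\exp D\subset\exp\Omega$ for $|\xi|\le\sqrt{\eps_0}$. For $|\xi|\le\sqrt\eps$, the bias $b(\xi)$ exists by (L2) and the Cauchy-Schwarz inequality. For $0<h\le\sqrt\eps$, set
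\[
\beta=\sup_{|\xi|\le h}|b(\xi)|,\qquad \kappa=\beta+\tau+(h/\sqrt\eps)^k .
\]
The constants below do not depend on $h$.

We first bound $b_0$ on the ball $|\xi|\le h$. When $x\in D$ we have $y=e^w$ by (L1). Hence, using (L2),
\[
|b_0(\xi)-b(\xi)|=\Big|\EE\big[\rho_\xi\,(\xi-\log(e^\xi y))\one_{\{x\notin D\}}\big]\Big|\le C\,\EE\big[\rho_\xi|x|\one_{\{x\notin D\}}\big].
\]
When $|x|>r$,
\[
\rho_\xi|x|\le2|x|+|x|^2+\rho_\xi^2\one_{\{\rho_\xi>2\}}\le(1+2/r)|x|^2+4|\rho_\xi-1|^k .
\]
Condition (R) gives $\|\rho_\xi-1\|_{L^k}\le Ch/\sqrt\eps$. Therefore
\begin{equation}\label{eq:b0}
\sup_{|\xi|\le h}|b_0(\xi)|\le C\kappa .
\end{equation}

Next we bound $b_0'(0)$ by an interpolation argument of Landau-Kolmogorov type. Since $w\in D$, the derivatives of $\xi\mapsto\log(e^\xi e^w)$ up to order $k+1$ are uniformly bounded. By (R) and the Leibniz rule, $b_0$ is $C^k$, and its derivatives of order $k$ are at most $C\eps^{-k/2}$. Its Taylor polynomial $Q$ of degree $k-1$ at $0$ thus satisfies $|b_0-Q|\le C(h/\sqrt\eps)^k$ on $|\xi|\le h$. By \eqref{eq:b0}, $|Q|\le C\kappa$ on that ball. All norms on polynomials of degree less than $k$ are equivalent. Applying this to $u\mapsto Q(hu)$ on the unit ball gives
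\[
h\,|b_0'(0)|=h\,|Q'(0)|\le C\kappa .
\]

Formula \eqref{eq:bias}, applied to $w$, now gives $|\EE w|\le C\kappa$ and $|\EE[ws^T+\Psi(w)]|\le C\kappa/h$. Also $\EE[w^TWw]\le\langle W,P\rangle-\eta\tau$. By Lemma~\ref{lem:sens},
\[
B(W)\le\langle W,P\rangle-\eta\tau+C_1\big(\sqrt\eps+\eps/h\big)\kappa
\]
with $C_1$ independent of $h$. Take $A=4C_1/\eta$ and $h=A\eps$. Decrease $\eps_0$ so that $A\sqrt{\eps_0}\le1$. Then $h\le\sqrt\eps$ and $C_1(\sqrt\eps+\eps/h)\le\eta/2$, and we obtain
\begin{equation}\label{eq:strong}
\langle W,P\rangle\ge B(W)+\frac\eta2\Big(\tau-\beta-A^k\eps^{k/2}\Big).
\end{equation}
This implies \eqref{eq:global}. \qed

\subsubsection*{Proof of Theorem~\ref{th:closed}.}
By \eqref{eq:mom}, on the ball $|\Phi-I|\le1$ the map $\Phi\mapsto\EE\Psi_6(\Phi J^{-1}s)$ equals $I+O(\eps)$ and has Lipschitz constant $O(\eps)$. For small $\eps$ it has a unique fixed point. Put $z=-\Phi J^{-1}s$. Since $\Psi_6$ is even,
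\begin{equation}\label{eq:z}
\EE z=0,\quad \EE[zs^T+\Psi_6(z)]=0,\quad \EE[zz^T]=P_*,\quad \|z\|_{L^{10}}\le C\sqrt\eps .
\end{equation}

For the upper bound on $B(W)$, let $w=z\one_{\{z\in D\}}$. Then $|w-z|\le C|z|^9$ and $|\Psi(w)-\Psi_6(z)|\le C|z|^8$. By \eqref{eq:mom} and \eqref{eq:z},
\[
|\EE w|\le C\eps^{9/2},\qquad \big|\EE[ws^T+\Psi(w)]\big|\le C\,\EE\big[|z|^9|s|+|z|^8\big]\le C\eps^4 .
\]
Lemma~\ref{lem:sens} gives $B(W)\le\langle W,P_*\rangle+C\eps^5$.

For the lower bound, let $x$ be the error of an estimator in $\mathcal U$, and set
\[
d=x-z,\qquad \delta=\EE|d|^2,\qquad \Gamma=\EE[\Psi(x)-\Psi_6(z)].
\]
Comparing \eqref{eq:lu} and \eqref{eq:z} gives $\EE[ds^T]=-\Gamma$. Hence
\begin{equation}\label{eq:cross}
\EE[dz^T]=\Gamma J^{-1}\Phi^T,\qquad |\EE[dz^T]|\le C\eps|\Gamma| .
\end{equation}
For all $x\in D$ and $z\in\RR^n$,
\[
\Psi(x)-\Psi_6(z)=\frac1{12}(\ad_z\ad_d+\ad_d\ad_z)+O\big(|d|^2+|z|^3|d|+|z|^8\big).
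\]
If $z\in D$, this is Taylor's formula for $\Psi$ at $z$. If $z\notin D$, then $|d|\le2|z|$ and every term is $O(|z|^8)$. The expectation of the first term on the right is a linear function of $\EE[dz^T]$. Taking expectations, we get
\[
|\Gamma|\le C\big(\eps|\Gamma|+\delta+\eps^{3/2}\sqrt\delta+\eps^4\big),
\]
and for small $\eps$ the term $C\eps|\Gamma|$ is absorbed on the left. With \eqref{eq:cross}, this gives
\begin{align*}
\langle W,P-P_*\rangle&=\EE[d^TWd]+2\langle W,\EE[dz^T]\rangle\\
&\ge(\eta-C\eps)\delta-C\eps^{5/2}\sqrt\delta-C\eps^5 .
\end{align*}
Once $C\eps\le\eta/2$, the minimum of the last line over $\delta\ge0$ is $O(\eps^5)$. Theorem~\ref{th:exact}(a) then gives $B(W)\ge\langle W,P_*\rangle-C\eps^5$.

The bound for unbiased estimators follows from Theorem~\ref{th:global}, since $k/2\ge5$. To get \eqref{eq:matrix}, apply that bound, with $\eta/2$ in place of $\eta$, to $W=\frac12(uu^T+\eta I)$ for all unit vectors $u$. \qed

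\subsubsection*{Proof of Proposition~\ref{prop:sharp}.}
Using a radial cutoff, choose smooth functions $\phi,\omega$ on $G$, invariant under inversion, with $\phi>0$ away from the identity and
\[
\phi(e^x)=|x|^2,\qquad \omega(e^x)=\tr\Psi(x)\qquad\text{for $x$ near $D$}.
\]
Let $f=f_\eps$ be the density proportional to $\exp(-\phi/(2\eps)-\omega)$ with respect to Haar measure. At every parameter, $y=gX^{-1}$ has density $f$. As $\log y^{-1}=-\log y$ almost everywhere, $\hat g=X$ is unbiased.

The function $\phi(y)$ is comparable to $|x|^2$, and its gradient is $O(|x|)$. So the criterion stated after (R) holds with $V=C(1+|x|/\sqrt\eps)$. Laplace's method gives $\eps J\to I$, and (R) follows. We also have $|s|\le C/\eps$ everywhere, and $f\le Ce^{-c/\eps}$ where $|x|\ge r$.

On $D$, the function $l(x)=\ln f(e^x)$ is $\mathrm{Ad}$-invariant, so $\ad_x^T\nabla l(x)=0$. Hence, when $x\in D$,
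\[
s=\big(\Psi(x)-\tfrac12\ad_x\big)^T\nabla l(x)=\nabla l(x)=-x/\eps-\nabla\tr\Psi(x).
\]
This says that $x$ is a critical point of $v\mapsto|v|^2+2\eps(v^Ts+\tr\Psi(v))$. For small $\eps$ this function is convex on $D$, so $x$ minimizes it. The event $x\notin D$ contributes $O(e^{-c/\eps})$, and therefore
\[
B(I)\ge q_I(0,\eps I)=\tr P+2\eps\,\EE\big[(x^Ts+\tr\Psi(x))\one_{\{x\in D\}}\big]+O(e^{-c/\eps}).
\]
Let $R_i$ be the right-invariant vector field generated by $e_i$. Since $\tr\ad_x=0$, the last expectation is the integral of $\sum_iR_i(x_if)$ over $\exp D$. The fields $R_i$ are divergence free, so this is a boundary term on $|x|=r$, of size $O(e^{-c/\eps})$. This proves the first claim.

By Theorem~\ref{th:closed}, $\tr(P-P_*)\le C\eps^5$. By \eqref{eq:matrix}, all eigenvalues of $P-P_*$ are then at least $-C\eps^5$. Together these give $P-P_*=O(\eps^5)$. \qed

\subsubsection*{Proof of Theorem~\ref{th:so3}.}
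On $\mathfrak{so}(3)$ we have $\ad_x^2=xx^T-|x|^2I\preceq0$ and $\Psi(x)=I+c(|x|)\ad_x^2$, where
\[
c(\theta)=\frac{1-\frac\theta2\cot\frac\theta2}{\theta^2}=\sum_{j\ge1}\frac{2}{4\pi^2j^2-\theta^2}
\]
increases from $1/12$ to $1/\pi^2$ on $[0,\pi]$. Write $J^{-1}=\mathrm{diag}(\sigma_i)$, so that $\sigma_i<\pi^2/2$. For $0<c\le1/\pi^2$, consider the system
\begin{equation}\label{eq:sys}
p_i=\sigma_i\varphi_i^2,\qquad \varphi_i=1-c\sum_{j\ne i}p_j,\qquad 0\le p_i\le\sigma_i .
\end{equation}
For $c=1/\pi^2$ this is \eqref{eq:so3}. On the box $\prod_i[0,\sigma_i]$ we have $0<\varphi_i\le1$, so Brouwer's theorem gives a solution, and all $p_i$ are positive. If $p'$ is another solution and $d=p-p'$, then
\[
(1-t_i)d_i=-t_i\sum_jd_j,\qquad t_i=c\sigma_i(\varphi_i+\varphi_i')\in(0,1).
\]
Each $d_i$ is a negative multiple of $\sum_jd_j$, which forces $d=0$. By uniqueness and compactness, the solution is continuous in $c$. It satisfies $c\sum_jp_j<1$, since otherwise $\varphi_i\le cp_i=c\sigma_i\varphi_i^2<\varphi_i$.

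For the lower bound take $c=1/\pi^2$, and set
\[
\gamma_i=2c\sigma_i\varphi_i\in(0,1),\qquad \mu_i=\frac1{1-\gamma_i}\Big(1+\sum_j\frac{\gamma_j}{1-\gamma_j}\Big)^{-1},\qquad \lambda_i=\mu_i\sigma_i\varphi_i .
\]
These numbers are positive. From $2c\lambda_i=\gamma_i\mu_i$ and $(1-\gamma_i)\mu_i+\sum_j\gamma_j\mu_j=1$ we get $\mu_i=1-2c\sum_{j\ne i}\lambda_j$. Let $\Lambda=\mathrm{diag}(\lambda_i)$. Since $\Psi(v)\succeq I+c\,\ad_v^2$ on $D$,
\[
|v|^2+2\langle\Lambda,vs^T+\Psi(v)\rangle\ge\sum_i\big(\mu_iv_i^2+2\lambda_iv_is_i+2\lambda_i\big)\ge\sum_i\Big(2\lambda_i-\frac{\lambda_i^2s_i^2}{\mu_i}\Big).
\]
As $\EE s_i^2=1/\sigma_i$, we obtain $B(I)\ge\sum_i(2\lambda_i-\mu_ip_i)$. Now $\lambda_i\varphi_i=\mu_ip_i$, so
\[
\sum_i2\lambda_i=\sum_i2\lambda_i\Big(\varphi_i+c\sum_{j\ne i}p_j\Big)=2\sum_i\mu_ip_i+\sum_j(1-\mu_j)p_j .
\]
Hence $B(I)\ge\sum_ip_i=\tr P_0$, and Theorem~\ref{th:exact}(a) gives the bound.

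For sharpness, solve \eqref{eq:sys} with $c=c(r)$. As $r\to\pi$, $\mathrm{diag}(p_i)$ tends to $P_0$, so $\sum_ip_i<r^2$ for $r$ close to $\pi$. Let $x$ take each of the values $\pm re_i$ with probability $p_i/(2r^2)$, and the value $0$ otherwise. Put $s_i=-\varphi_ix_i/p_i$. Then $x$ and $s$ are centered, and
\[
\EE[xx^T]=\mathrm{diag}(p_i),\qquad \EE[ss^T]=J,\qquad \EE\Psi(x)=\mathrm{diag}(\varphi_i)=-\EE[xs^T].
\]
So \eqref{eq:lu} holds. The construction in the proof of Theorem~\ref{th:exact}(b) turns this pair into a model and an estimator that is unbiased everywhere. \qed

\begin{remark}
Since $\Phi=I+\frac1{12}P_*.H+O(\eps^2)$, the matrix $P_*$ gives equality in \eqref{eq:bb} up to $O(\eps^3)$. At that order the two bounds differ. Take $SO(3)$ with a Gaussian score and $J=I/\eps$. Then $P_*=pI$ and $\Phi=\varphi I$, where
\[
\varphi=1-\frac p6-\frac{p^2}{72}-\frac{p^3}{432},\qquad \frac p\eps=\varphi^2=1-\frac p3+O(p^4).
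\]
Thus $P_*=(J+\frac13I)^{-1}+O(\eps^5)$, and the coefficient of $\eps^3$ is $1/9$. Equality in \eqref{eq:bb} would give $5/36$, which exceeds the attained minimum. Note also that \eqref{eq:strong} bounds $\tau$ by the excess risk. So the concentration assumed in \cite{bb} holds automatically for nearly optimal unbiased estimators.
\end{remark}

\begin{remark}
The radius $A\eps$ in Theorem~\ref{th:global} has the right order. On the circle, take a model satisfying (R) with $J=1/\eps$, and ignore the data. Report $g$ with probability $1-\gamma$, and otherwise report a uniform point of the arc of length $2\pi\gamma$ centered at the antipode of $g$. For $|\xi|<\pi\gamma$ the two conditional mean errors are $\xi$ and $\xi-\xi/\gamma$, so $b(\xi)=0$. Yet $P\le\pi^2\gamma$. With $\gamma=\eps/(2\pi^2)$, the estimator is unbiased for $|\xi|<\eps/(2\pi)$ and has $P\le J^{-1}/2$. Since $\Psi=1$ here, this also shows that \eqref{eq:kc} can fail at the cut locus for an estimator unbiased near $g$. The critical antipodal density $1/(2\pi)$ used in this example is known from the work of Hotz and Huckemann on circular means \cite{hotz}.
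\end{remark}

\section{Links with the Riemannian case}

The same arguments improve the bound of Smith \cite{smith}. Let $\theta$ be a point of a complete connected Riemannian manifold, let $r$ be smaller than the injectivity radius at $\theta$, and put $\theta_\xi=\exp_\theta\xi$. Define the error of $\hat\theta$ at $\theta_\xi$ as $-\exp_{\theta_\xi}^{-1}\hat\theta$, for a measurable choice of shortest preimage, transported back to $\theta$ along $t\mapsto\theta_{t\xi}$. Let $\Psi(x)$ now be the Hessian at $\theta$ of half the squared distance to $\exp_\theta(-x)$.

\begin{corollary}
With these definitions, Theorem~\ref{th:exact}(a) and Theorem~\ref{th:global} hold on every complete connected Riemannian manifold, with constants that may depend on $\theta$.
\end{corollary}

\begin{proof}
For $x\in D$ and small $\xi$, let $F(\xi,x)$ be the error of $\exp_\theta(-x)$ at $\theta_\xi$. It replaces $\log(e^\xi e^x)$. It is smooth, and
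\[
F(0,x)=x,\qquad F(\xi,0)=\xi,\qquad \partial_\xi F(0,x)=\Psi(x),\qquad \Psi(0)=I .
\]
So \eqref{eq:bias} holds without its last term. The norm of the error is the geodesic distance. This gives (L1), and (L2) follows from the triangle inequality. The proofs of Theorem~\ref{th:exact}(a), Lemma~\ref{lem:sens} and Theorem~\ref{th:global} use no other property of the group. \qed
\end{proof}

The curvature terms of \cite{smith} come from the quadratic part of this Hessian. For a bi-invariant metric on a Lie group, the Hessian equals $\frac{\ad_x}2\coth\frac{\ad_x}2$, and the two definitions of $B(W)$ agree.

\subsection{Differences}

Condition (L2) is automatic for the Riemannian error. For the group logarithm it is not, and it cannot be omitted from Theorem~\ref{th:global}, even at first order.

Let $T$ be the shift on $\RR^5$, with $Te_i=e_{i+1}$ and $Te_5=0$. Let $G=\RR\ltimes\RR^5$ have the product $(\alpha,v)(\alpha',v')=(\alpha+\alpha',v+e^{\alpha T}v')$. This group is nilpotent and $\exp$ is a global diffeomorphism, so its inverse satisfies (L1). With $\psi(t)=t/(e^t-1)$ and $a=\alpha-\hat\alpha$,
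\[
\log(g\hat g^{-1})=\big(a,\ \psi(aT)v-\psi(-aT)\hat v\big).
\]
Observe independent $X_0\sim\mathcal N(\alpha,\eps)$ and $X_1\sim\mathcal N(v,\eps S)$, where $S=I+\frac12(e_1e_5^T+e_5e_1^T)$. This model satisfies (R) for every $k$. With probability $\gamma=360\eps^4$, report $(X_0\pm1/\eps,\,0)$ with a fair sign. Otherwise report $(X_0,KX_1)$, where $K$ solves
\[
(1-\gamma)\,\EE\big[\psi((X_0-\alpha)T)\big]K=\EE\big[\psi(aT)\big].
\]
The laws of $a$ and $X_0-\alpha$ do not depend on the parameter. Hence neither does $K$, and the estimator is unbiased at every point of $G$. The variable $a$ is symmetric, with $\EE a^2=\eps+O(\eps^2)$ and $\EE a^4=360+O(\eps^2)$. Therefore $K=I-\frac12T^4+O(\eps)$. At the identity,
\[
\tr P=\eps+\eps\tr(KSK^T)+O(\eps^2)=\tfrac{23}4\,\eps+O(\eps^2),\qquad\text{while}\quad \tr J^{-1}=6\eps .
\]
On this group, the terms dropped in \eqref{eq:bb} can thus change the leading order of the risk of an unbiased estimator in a Gaussian model.

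\section{Conclusion}

The bound $B(W)$ is computed from the model alone and is attained by a locally unbiased estimator. In smooth models on compact connected groups and on $SE(d)$, it holds for all unbiased estimators up to a remainder smaller than any power of the noise level, and it agrees with the closed form \eqref{eq:closed} up to $O(\eps^5)$. The coefficient $1/12$ of \cite{bb} is the right one for such models. When only $J$ is known, rare large errors matter, and on $SO(3)$ the sharp coefficient is $1/\pi^2$.

As in the Euclidean case, the optimal locally unbiased estimator depends on the point $g$. In a given model, unbiasedness on an open set also constrains the higher derivatives of the bias, and this can raise the minimum risk by terms of Bhattacharyya type \cite{bhatta}. Theorem~\ref{th:exact}(b) shows that such terms cannot be read from the law of the score at $g$. We have not evaluated the constants in Theorems~\ref{th:global} and~\ref{th:closed}. It remains to find the weakest growth condition that can replace (L2), and the analogue of Theorem~\ref{th:so3} on $SE(3)$.

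\end{document}
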